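# A Short Completeness Proof for Multi-Agent Belief in Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bjorndahl and Sink axiomatized knowledge and belief over simplicial belief models. Their proof builds a canonical relational model, replaces it with a proper one, and translates the result into a simplicial complex. We prove soundness and strong completeness by writing down the complex directly. The idea is to let facets stand for arrows between worlds, which makes properness unnecessary. The proof works for any finite set of at least two agents; for one agent the theorem is false. Under the same assumption, our construction also gives short proofs that every relational model for introspective knowledge and belief has an equivalent simplicial model, and that every relational model is a bounded morphic image of a proper one.

## 1 Introduction

Simplicial complexes offer a geometric semantics for multi-agent knowledge [5, 7]. Bjorndahl and Sink [1] extended this semantics to *belief* by giving each agent a subcomplex of her own, and showed that the resulting logic is axiomatized by a system they call $\mathsf{FULL}$. The purpose of this paper is to give a simpler proof of that theorem.

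It helps to recall first why there is something to prove. In a simplicial model, each node is a perspective of some agent, and each facet consists of one perspective per agent. The usual way to obtain such a model from possible worlds is to take equivalence classes as nodes and to assign to each world the set of classes containing it. But two worlds that no agent can tell apart then receive the same facet, even if they disagree about an atom. Models without such pairs are called *proper*, and the canonical model is not among them.

The proof in [1] overcomes this by repairing the model before translating it. It puts the canonical worlds in bijection with $\mathbb{R}$, makes continuum many copies of the model, and uses subtraction to skew one agent's relations across the copies. It then checks that the new model is proper, that it retains the required relational properties, and that it maps onto the old one by a bounded morphism. After this, the usual translation applies.

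We change the translation instead. Each arrow from a world $u$ to a world $w$ that agent $a$ cannot distinguish from $u$ gives a facet, in which $a$'s node carries $u$ and all other nodes carry $w$. This facet represents $w$. Since $w$ is written on the nodes of the facet, different worlds never compete for the same facet, provided we can tell the head of the arrow from its tail. A counter with three values takes care of that. Applied to maximal consistent sets, this construction yields completeness with one model and one induction on formulas. Beyond propositional reasoning, the only result we assume is Lindenbaum's Lemma.

Section 2 recalls the semantics, and Section 3 presents the construction. Section 4 uses it to recover the simulation results of [1] for relational models. Section 5 proves soundness and completeness and does not depend on Section 4. Section 6 discusses related and future work.

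## 2 Semantics for Belief

The definitions in this section are those of [1]. Fix a countable set $\mathfrak{P}$ of atoms and a finite set $Ag$ of agents. **We assume throughout that $|Ag| \geq 2$.** This assumption is tacit in [1], whose proof of properness uses a second agent, and we show at the end of Section 5 that it is needed.

A **simplicial complex** is a family $S$ of sets, called *faces*, that is closed under subsets. Its maximal faces are called *facets*, and they form the set $\mathcal{F}(S)$. As usual, every face is understood to lie in a facet. Given a set $N$ of *nodes* and a *coloring* $V \colon N \to Ag$, a complex $S \subseteq 2^N$ has **uniquely colored facets (UCF)** if each facet $X$ has exactly one node of each color $a$. We denote that node by $\pi_a(X)$.

A **simplicial belief model** is a tuple $\mathcal{M} = (N, V, S, \{S_a\}_{a \in Ag}, L)$ in which:

- $S \subseteq 2^N$ is a UCF complex;
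- each $S_a$ is a nonempty UCF subcomplex of $S$, so that $\mathcal{F}(S_a) \subseteq \mathcal{F}(S)$;
- each node of color $a$ lies in a facet of $S_a$;
- $L \colon \mathfrak{P} \to 2^{\mathcal{F}(S)}$ is a valuation.

The language $\mathcal{L}_{KB}(Ag)$ is given by
$$\varphi ::= P \mid \bot \mid \varphi \to \varphi \mid K_a\varphi \mid B_a\varphi,$$
and is interpreted at facets $X \in \mathcal{F}(S)$. The Boolean clauses are classical, and
$$
\begin{aligned}
\mathcal{M}, X &\models P &&\text{iff } X \in L(P),\\
\mathcal{M}, X &\models K_a\varphi &&\text{iff } \mathcal{M}, Y \models \varphi \text{ for all } Y \in \mathcal{F}(S) \text{ with } \pi_a(Y) = \pi_a(X),\\
\mathcal{M}, X &\models B_a\varphi &&\text{iff } \mathcal{M}, Y \models \varphi \text{ for all } Y \in \mathcal{F}(S_a) \text{ with } \pi_a(Y) = \pi_a(X).
\end{aligned}
$$
We write $\Gamma \models \varphi$ if, in every simplicial belief model, every facet satisfying all of $\Gamma$ satisfies $\varphi$.

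## 3 Arrows as Facets

Let $W$ be a nonempty set of worlds with a valuation $v \colon \mathfrak{P} \to 2^W$. Suppose that for each agent $a$ we are given

- an equivalence relation $\sim_a$ on $W$, with classes $[u]_a$, and
- a set $C_a \subseteq W$ that meets every class $[u]_a$.

Intuitively, $C_a$ consists of the worlds where $a$'s beliefs are correct.

Set $N = Ag \times W \times \mathbb{Z}_3$ and $V(a,u,i) = a$. We call $i$ the *level* of the node $(a,u,i)$. For each agent $a$, each pair $u \sim_a w$ (allowing $u = w$), and each $i \in \mathbb{Z}_3$, define
$$X(a,u,w,i) = \{(a,u,i)\} \cup \{(b,w,i+1) : b \neq a\}.$$
The node $(a,u,i)$ is the *tail* of this set, and the other nodes form its *head*. Let $S$ consist of all subsets of these sets. Each $X(a,u,w,i)$ has exactly one node of each color, so none properly contains another. They are therefore precisely the facets of $S$, and $S$ is UCF.

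Define $\rho \colon \mathcal{F}(S) \to W$ by
$$\rho(X(a,u,w,i)) = w.$$
This is well defined. As there are at least two agents, the set of levels occurring in the facet is $\{i, i+1\}$. The sets $\{0,1\}$, $\{1,2\}$, $\{2,0\}$ are distinct, so the facet determines $i$, and $w$ is the world carried by its nodes of level $i+1$.

Finally, let $S_a$ be the subcomplex whose facets are the members of $\rho^{-1}(C_a)$, let $L(P) = \rho^{-1}(v(P))$, and put $\mathcal{M} = (N, V, S, \{S_a\}_{a \in Ag}, L)$.

For example, suppose there are two agents $a, b$ and two worlds $u, w$ that neither can distinguish. The usual translation collapses both worlds into one edge. In our complex, the node $(a,u,0)$ lies on the four edges below, labelled by their images under $\rho$, and both worlds occur among the labels.

```
(b,u,2) ---u---+               +---u--- (b,u,1)
               +--- (a,u,0) ---+
(b,w,2) ---u---+               +---w--- (b,w,1)
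```

The following proposition is all we need to know about the construction.

**Proposition 3.1.** *$\mathcal{M}$ is a simplicial belief model, $\rho$ is surjective, and for every $X \in \mathcal{F}(S)$ and $a \in Ag$,*
$$\{\rho(Y) : Y \in \mathcal{F}(S),\ \pi_a(Y) = \pi_a(X)\} = [\rho(X)]_a, \tag{1}$$
$$\{\rho(Y) : Y \in \mathcal{F}(S_a),\ \pi_a(Y) = \pi_a(X)\} = [\rho(X)]_a \cap C_a. \tag{2}$$

*Proof.* We claim that $\rho$ maps the facets containing a node $n = (a,u,i)$ onto $[u]_a$. If $n$ lies in a facet $Y$, then either $n$ is its tail, so $u \sim_a \rho(Y)$, or $n$ is in its head, so $u = \rho(Y)$. Conversely, each $w \in [u]_a$ is the image of $X(a,u,w,i)$, which contains $n$. This proves the claim, and with it the surjectivity of $\rho$.

Taking $n = \pi_a(X)$, the claim gives $\rho(X) \in [u]_a$, so $[u]_a = [\rho(X)]_a$ and (1) follows. Then (2) holds because $\mathcal{F}(S_a) = \rho^{-1}(C_a)$. Since $C_a$ meets every class $[u]_a$, the claim also shows that every $a$-colored node lies in a facet of $S_a$. In particular $S_a$ is nonempty, and it is UCF because its facets are facets of $S$. ∎

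## 4 Connection to Relational Semantics

Before turning to completeness, we show that Proposition 3.1 also yields the two simulation results of [1].

A **relational model** is a tuple $\mathcal{N} = (W, (R_a)_{a \in Ag}, v)$ consisting of a nonempty set, binary relations on it, and a valuation. A **relational model for introspective knowledge and belief** is one in which each $R_a$ is an equivalence relation and is accompanied by a serial relation $Q_a \subseteq R_a$ such that $u R_a w$ implies $Q_a(u) = Q_a(w)$. At a world $u$, the modality $K_a$ quantifies over the successor set $R_a(u)$, and $B_a$ over $Q_a(u)$.

**Theorem 4.1.** *Let $|Ag| \geq 2$, and let $\mathcal{N}$ be any relational model for introspective knowledge and belief. There are a simplicial belief model $\mathcal{M}$ and a surjection $\rho$ from its facets onto $W$ such that, for all facets $X$ and all $\varphi \in \mathcal{L}_{KB}(Ag)$,*
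$$\mathcal{M}, X \models \varphi \quad\text{iff}\quad \mathcal{N}, \rho(X) \models \varphi.$$
*If $\mathcal{N}$ is finite, so is $\mathcal{M}$.*

*Proof.* Let $\sim_a$ be $R_a$ and let $C_a = \{w : w Q_a w\}$. For $w \in [u]_a$ we have $w \in Q_a(u)$ iff $w \in Q_a(w)$. Since $Q_a(u) \subseteq [u]_a$, it follows that $[u]_a \cap C_a = Q_a(u)$, which is nonempty by seriality. So the construction of Section 3 applies, and it clearly preserves finiteness.

Now induct on $\varphi$. The atomic and Boolean cases are immediate. The modal cases follow from (1) and (2), whose right-hand sides are $R_a(\rho(X))$ and $Q_a(\rho(X))$. ∎

For the second result, the relations $R_a$ are arbitrary. A relational model is **proper** if there are no distinct worlds $u, w$ with $u R_a w$ for all $a$. A **bounded morphism** from $\tilde{\mathcal{N}}$ to $\mathcal{N}$ is a map $\rho$ on worlds such that $x$ and $\rho(x)$ satisfy the same atoms and $\rho[\tilde{R}_a(x)] = R_a(\rho(x))$, for all $x$ and $a$.

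**Theorem 4.2** (cf. [1, Theorem 4.5] and [2]). *Let $|Ag| \geq 2$. Every relational model $\mathcal{N}$ is the image of a proper relational model $\tilde{\mathcal{N}}$ under a surjective bounded morphism. Moreover, $\tilde{\mathcal{N}}$ is finite if $\mathcal{N}$ is, and $\tilde{R}_a$ inherits from $R_a$ each of reflexivity, symmetry, transitivity, seriality, and the Euclidean property.*

*Proof.* Apply Section 3 with every $\sim_a$ the total relation on $W$ and every $C_a = W$. Let $\tilde{\mathcal{N}}$ have worlds $\mathcal{F}(S)$, valuation $L$, and relations
$$X \tilde{R}_a Y \quad\text{iff}\quad \pi_a(X) = \pi_a(Y) \text{ and } \rho(X) R_a \rho(Y).$$
Facets related by every $\tilde{R}_a$ have the same nodes, so $\tilde{\mathcal{N}}$ is proper. By (1), the facets containing $\pi_a(X)$ map onto all of $W$, so $\rho[\tilde{R}_a(X)] = R_a(\rho(X))$. Thus $\rho$ is a surjective bounded morphism, and seriality is inherited. Each of the other four properties survives both pulling a relation back along a map and intersecting it with an equivalence relation. Finiteness is clear. ∎

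## 5 Soundness and Completeness

The system $\mathsf{FULL}$ consists of classical propositional logic together with the following, for each agent $a$ and each $\Box \in \{K_a, B_a\}$:

- *distribution*, $\Box(\varphi \to \psi) \to (\Box\varphi \to \Box\psi)$, and *necessitation*, from $\varphi$ infer $\Box\varphi$;
- *factivity*, $K_a\varphi \to \varphi$, and *consistency*, $B_a\varphi \to \neg B_a \neg\varphi$;
- *knowledge implies belief*, $K_a\varphi \to B_a\varphi$;
- *introspection*, $\Box\varphi \to K_a\Box\varphi$ and $\neg\Box\varphi \to K_a\neg\Box\varphi$.

The remaining $\mathsf{KD45}$ axioms included in [1], namely $B_a\varphi \to B_aB_a\varphi$ and $\neg B_a\varphi \to B_a\neg B_a\varphi$, follow at once from the last two items. We write $\Gamma \vdash \varphi$ if $\mathsf{FULL}$ proves $\gamma \to \varphi$ for some finite conjunction $\gamma$ of members of $\Gamma$. Lindenbaum's Lemma states that every consistent set of formulas extends to a maximal consistent set [3].

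**Theorem 5.1** (cf. [1, Theorem 5.1]). *Let $|Ag| \geq 2$. Then $\mathsf{FULL}$ is sound and strongly complete for simplicial belief models: for every set $\Gamma$ of formulas and every formula $\varphi$, we have $\Gamma \vdash \varphi$ iff $\Gamma \models \varphi$.*

*Proof.* For soundness, each modality is a universal quantifier over a set of facets, which accounts for distribution and necessitation. At a facet $X$, the range of $K_a$ contains $X$, and the range of $B_a$ is a nonempty subset of the range of $K_a$. This gives factivity, consistency, and knowledge implies belief. Both ranges depend only on $\pi_a(X)$, which gives introspection.

For completeness, suppose $\Gamma \nvdash \varphi$. Let $W$ be the set of maximal consistent sets, and choose $w_0 \in W$ extending $\Gamma \cup \{\neg\varphi\}$. Call formulas of the form $K_a\psi$ or $B_a\psi$ *$a$-formulas*, and write $w^\Box = \{\psi : \Box\psi \in w\}$. Define
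$$
\begin{aligned}
u \sim_a w \ &\text{ iff } u \text{ and } w \text{ contain the same } a\text{-formulas},\\
C_a &= \{w \in W : w^{B_a} \subseteq w\},\\
v(P) &= \{w \in W : P \in w\}.
\end{aligned}
$$
Each $\sim_a$ is plainly an equivalence relation. The next lemma treats knowledge and belief together.

**Lemma 5.2.** *Let $u \in W$ and $\Box \in \{K_a, B_a\}$. Then $\Box\psi \in u$ iff $\psi$ belongs to every $w \in [u]_a$ such that $w^\Box \subseteq w$.*

*Proof.* If $\Box\psi \in u$ and $w$ is as described, then $\Box\psi \in w$, so $\psi \in w^\Box \subseteq w$.

Now suppose $\Box\psi \notin u$. The set $u^\Box \cup \{\neg\psi\}$ is consistent: otherwise some finite conjunction of members of $u^\Box$ would provably imply $\psi$, and necessitation and distribution would put $\Box\psi$ in $u$. Extend this set to some $w \in W$. If $\chi \in u$ is an $a$-formula or the negation of one, then $K_a\chi \in u$ by introspection, and so $B_a\chi \in u$ as well. Hence $\chi \in u^\Box \subseteq w$. This shows that $w \in [u]_a$. Consequently $w^\Box = u^\Box \subseteq w$, while $\psi \notin w$. ∎

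By necessitation and consistency, $\neg B_a\bot$ is a theorem. So Lemma 5.2, applied to $B_a\bot$, shows that $C_a$ meets every class $[u]_a$. We may therefore form the simplicial belief model $\mathcal{M}$ and the surjection $\rho$ of Section 3. We show by induction on $\psi$ that, for all facets $X$,
$$\mathcal{M}, X \models \psi \quad\text{iff}\quad \psi \in \rho(X).$$
For atoms this is the definition of $L$, and the Boolean cases hold because $\rho(X)$ is maximal consistent. Let $\Box \in \{K_a, B_a\}$. The facets over which $\Box$ quantifies at $X$ are mapped by $\rho$ onto
$$\{w \in [\rho(X)]_a : w^\Box \subseteq w\}.$$
For $B_a$ this is (2). For $K_a$ it is (1), since factivity gives $w^{K_a} \subseteq w$ for all $w$. By the inductive hypothesis, $\mathcal{M}, X \models \Box\psi$ iff $\psi$ belongs to every member of this set. By Lemma 5.2, that holds iff $\Box\psi \in \rho(X)$, which completes the induction.

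Any facet $X$ with $\rho(X) = w_0$ now satisfies $\Gamma$ and refutes $\varphi$, so $\Gamma \not\models \varphi$. ∎

The restriction on $Ag$ cannot be weakened to allow a single agent $a$. In that case every facet is a single node, so $P \to K_aP$ is valid. But this formula is not a theorem of $\mathsf{FULL}$. It fails in a two-world relational model where $R_a$ and $Q_a$ are total and $P$ holds at exactly one world, and all theorems of $\mathsf{FULL}$ hold in that model.

## 6 Related and Future Work

The semantics, the axiom system, and the results reproved here are due to Bjorndahl and Sink [1, 2]. So is the idea of reading the belief subcomplex off the worlds $w$ with $w Q_a w$. Their route through a proper model is also followed in Sink's later work on belief revision [9]. Lemma 5.2 is a variant of the standard existence lemma for canonical models [3], and defining indistinguishability by agreement on an agent's modal formulas is likewise standard.

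Our contribution is the construction of Section 3. In the completeness proof, it replaces both the passage to a proper model and the subsequent translation by equivalence classes. There is no longer any need to determine the cardinality of $W$, to put a group structure on it, or to verify properness or the conditions for a bounded morphism. The argument of [1] rests on three inductions on formulas: the canonical truth lemma, invariance under bounded morphisms, and correctness of the translation. Ours uses one.

The closest relative of our construction is unravelling, which replaces worlds with paths. Wáng and Ågotnes [11] use tree-like canonical models for logics with intersection. Goubault, Kniazev, Ledent and Rajsbaum [6] obtain simplicial completeness results by unravelling and then taking a proper quotient. Geometrically, a step of unravelling along an $a$-arrow keeps $a$'s node and gives every other agent a new one. Our facets borrow this shape, but a node remembers only its color, a world, and its depth modulo 3, so no reasoning about paths is required. Finite substitutes for unravelling, with much stronger acyclicity properties than we need, were developed by Dawar and Otto [4].

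Canonical simplicial models have also been built for other logics. Randrianomentsoa, van Ditmarsch and Kuznets [8] do so in a setting where atoms are local to agents and the global state can be recovered from the local ones, so the collision described in Section 1 does not arise. Wang's logic of secrecy [10] has valuations on facets, and its completeness theorem explicitly assumes at least two agents. That proof builds a canonical model with an auxiliary color and then removes the color by a representation theorem.

Two questions seem worth pursuing. The first concerns size. For a finite model, Theorem 4.1 produces $3|Ag||W|$ nodes and $3\sum_a |R_a|$ facets, whereas the method of [1] produces $|W|\sum_a |W/R_a|$ nodes and $|W|^2$ facets. For a fixed set of agents and classes of bounded size, our complex thus grows linearly in $|W|$ and theirs quadratically, but when the classes are large theirs can be smaller. It would be interesting to determine the smallest equivalent complex. The second question concerns distributed knowledge. Proposition 3.1 controls only the facets through a single node, and we do not know whether a comparably simple construction can control the facets through every face.

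## References

[1] A. Bjorndahl and P. Sink. A Semantics for Belief in Simplicial Complexes. In *Advances in Modal Logic 2026*, EPTCS 447, pp. 173–188, 2026. arXiv:2512.14647.

[2] A. Bjorndahl and P. Sink. A Note on Proper Relational Structures. arXiv:2506.17142, 2025.

[3] P. Blackburn, M. de Rijke and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[4] A. Dawar and M. Otto. Modal characterisation theorems over special classes of frames. *Annals of Pure and Applied Logic* 161, pp. 1–42, 2009.

[5] H. van Ditmarsch, É. Goubault, J. Ledent and S. Rajsbaum. Knowledge and Simplicial Complexes. In *Philosophy of Computing*, Springer, pp. 1–50, 2022. arXiv:2002.08863.

[6] É. Goubault, R. Kniazev, J. Ledent and S. Rajsbaum. Simplicial Models for the Epistemic Logic of Faulty Agents. arXiv:2311.01351, 2023.

[7] É. Goubault, J. Ledent and S. Rajsbaum. A Simplicial Complex Model for Dynamic Epistemic Logic to study Distributed Task Computability. EPTCS 277, pp. 73–87, 2018.

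[8] R. Randrianomentsoa, H. van Ditmarsch and R. Kuznets. Impure Simplicial Complexes: Complete Axiomatization. arXiv:2211.13543, 2022.

[9] P. Sink. Simplicial Semantics for Belief Revision. arXiv:2608.13763, 2026.

[10] S. Wang. A Logic of Secrecy on Simplicial Models. arXiv:2604.02673, 2026.

[11] Y. N. Wáng and T. Ågotnes. Simpler completeness proofs for modal logics with intersection. arXiv:2004.02120, 2020.
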